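\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Exact recall or perpetual motion: absence of spurious states in associative memory with non-monotonic transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Hopfield network that fails to retrieve a pattern still comes to rest, in a spurious state. Simulations and dynamical mean-field theory indicate that networks of non-monotonic neurons keep moving instead. We prove a global form of this phenomenon for $N$ neurons that store $\alpha N$ random patterns by Hebb's rule, with a transfer function whose decreasing branch has slope $-1/\alpha$. For every $\alpha<1/2$ and an explicit range of time steps, every trajectory does one of two things. Either it converges and reads out a stored pattern, up to sign, with no wrong bit, or a positive fraction of the neurons is unsettled at arbitrarily late times. For steep smooth neurons, the readouts of the stable fixed points are exactly the stored patterns and their negatives. For $1/2<\alpha<1$, no trajectory settles on any binary state. Finally, for small time steps, a uniformly small modification of the transfer function makes every failed retrieval chaotic in the large-system limit. The results hold for all initial states at once and at arbitrarily late times.
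\end{abstract}

\maketitle

\section{Introduction}

Correlation-type associative memories~\cite{Amari,Hopfield} have two well-known defects when the number of patterns $p=\alpha N$ is proportional to the number of neurons $N$. First, the retrieved pattern contains errors: approximate retrieval is predicted up to $\alpha\simeq0.138$~\cite{AGS}, but exact retrieval requires $p=O(N/\log N)$~\cite{McEliece}. Second, the network has exponentially many stable states that were never stored~\cite{Gardner,KP}. Because of these spurious states, convergence does not tell an observer whether the output is a memory.

Morita found numerically that non-monotonic neurons raise the capacity and remove most spurious states~\cite{Morita}. Studies of stationary states followed, based on geometry~\cite{YMA}, signal-to-noise analysis~\cite{SF} and replicas~\cite{BZ}. Recently, Kabashima and Mimura described the retrieval process by dynamical mean-field theory (DMFT)~\cite{KM}, and Ref.~\cite{CK} extended their theory to correlated patterns. When retrieval fails, the autocorrelation computed in Ref.~\cite{KM} decays, which suggests chaos. However, DMFT follows typical initial states for a bounded time, whereas the absence of spurious states concerns all initial states and unbounded times. The usual tool for such questions, an energy function, is not available.

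In this work we prove such a global statement for neurons of the piecewise-linear type of Ref.~\cite{YMA} and for their smoothed versions. Its simplest case concerns the transfer function $f(x)=\sign(x)-x/\alpha$ with any $\alpha<1/2$. There are then constants $c>0$ and $T$, independent of $N$, such that with high probability:
\begin{quote}
Whatever the initial state, if from some time on fewer than $cN$ neurons change sign in each window of $T$ steps, then the state converges and its readout becomes exactly a stored pattern or its negative.
\end{quote}
This excludes mixture states, spin-glass states, retrieval states with residual errors, and cycles in which few neurons take part. We also determine the readouts of all stable fixed points for smooth neurons, and construct transfer functions for which failure implies exponential growth of perturbations.

The proof has two main steps. Outside the span of the patterns the network acts as an integrator, so it can be nearly at rest only close to a memory. Close to a memory the errors are sparse, and the network acts on them as a single scalar filter. We show that this filter removes them completely.

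Section~\ref{sec:model} specifies the model, and Sec.~\ref{sec:analysis} develops the estimates that replace the energy function. The theorems are stated and proved in Sec.~\ref{sec:results}, and their scope is discussed in Sec.~\ref{sec:summary}. Longer derivations are placed in the appendices.

\section{Hebbian network with tuned non-monotonic neurons}
\label{sec:model}

Fix $0<\alpha<1$, and let $\xi^1,\dots,\xi^p$, with $p=\alpha N$, be independent uniform vectors in $\{\pm1\}^N$. We call the elements of $\cM=\{\pm\xi^1,\dots,\pm\xi^p\}$ \emph{memories}. The Hebbian couplings, which have zero diagonal, are
\begin{equation}
J=K-\alpha I,\qquad K=XX^\top,\qquad X=N^{-1/2}(\xi^1,\dots,\xi^p).
\end{equation}
We use the synchronous dynamics and the readout of Ref.~\cite{KM},
\begin{equation}
a^{t+1}=a^t+\gamma\,[-a^t+Jf(a^t)],\qquad s^t=\sign(a^t).
\label{eq:dyn}
\end{equation}
Functions act componentwise, and $\sign(0)=1$. Throughout, the time step satisfies $0<\gamma\le\alpha/(1+\alpha)$, and we put $\eta=\gamma/\alpha$.

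The transfer function is
\begin{equation}
f(x)=\sigma(x)-x/\alpha ,
\label{eq:f}
\end{equation}
where $\sigma$ is a sign function that may be modified near the origin. For $\theta\in[0,1]$ and $\epsilon\in[0,1/2]$, we call $\sigma$ \emph{$(\theta,\epsilon)$-admissible} if
\begin{equation}
\sign(x)\sigma(x)\ge0,\qquad |\sigma(x)-\sigma_0(x)|\le\epsilon\,(1-|\sigma_0(x)|)
\label{eq:adm}
\end{equation}
for some nondecreasing $\sigma_0$ that equals $\sign(x)$ for $|x|>\theta$. In particular $|\sigma|\le1$. The main examples have $\epsilon=0$:
\begin{itemize}
\item the \emph{hard neuron}, $\sigma=\sign$;
\item the \emph{smooth neuron}, $\sigma(x)=\sigma_1(x/\theta)$, where $\sigma_1$ is a fixed odd $C^1$ function with $\sigma_1'>0$ on $(-1,1)$ and $\sigma_1=\sign$ elsewhere.
\end{itemize}
Positive $\epsilon$ is needed only in Sec.~\ref{sec:chaos}.

Write $\sigma^t=\sigma(a^t)$. We denote the Euclidean and operator norms by $\|\cdot\|$, the $\ell^1$ norm by $\|\cdot\|_1$, and the Frobenius norm by $\|\cdot\|_F$. Our two observables are
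\begin{equation}
E^t=\frac1N\min_{\xi\in\cM}\|\sigma^t-\xi\|_1,\qquad
q_T^t=\frac1{T^2}\sum_{u,v=t}^{t+T-1}\frac{\sigma^u\cdot\sigma^v}{N}.
\end{equation}
The error $E^t$ bounds the fraction of bits in which $s^t$ differs from the nearest memory. The averaged autocorrelation $q_T^t\le1$ can be measured without knowing the patterns. It equals one exactly when every $\sigma_i^u$ stays at $+1$ or stays at $-1$ throughout the window. For the hard neuron, at least $(1-q_T^t)N$ neurons change sign in the window.

A trajectory \emph{recalls} $\xi\in\cM$ if $a^t$ converges and $\sigma^t\to\xi$. In that case $s^t=\xi$ for all large $t$.

``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $N$.

\section{Estimates valid along all trajectories}
\label{sec:analysis}

Let $P$ be the orthogonal projection onto the span of the patterns, and let $P_\perp=I-P$. Substituting Eq.~(\ref{eq:f}) into Eq.~(\ref{eq:dyn}) gives
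\begin{equation}
a^{t+1}=Aa^t+\gamma J\sigma^t,\qquad A=I-\eta K,
\label{eq:lure}
\end{equation}
and hence
\begin{equation}
P_\perp a^{t+1}=P_\perp a^t-\gamma\alpha P_\perp\sigma^t .
\label{eq:int}
\end{equation}
The state at late times depends on the patterns in an uncontrolled way. We therefore use only properties of $K$ that hold for all vectors simultaneously.

\subsection{Properties of the couplings}

Fix $\cI=[\lambda_-,\lambda_+]$ with $0<\lambda_-<(1-\sqrt\alpha)^2$ and $(1+\sqrt\alpha)^2<\lambda_+<2(1+\alpha)$. The event $\cE$ that all eigenvalues of $X^\top X$ lie in $\cI$ holds w.h.p.~\cite{BY}, and we always work on it. Then $\|X\|\le2$, $\|J\|\le4$, and
\begin{equation}
(1-\eta\lambda)^2\le1-c\gamma\qquad(\lambda\in\cI),
\label{eq:contract}
\end{equation}
with $c=c(\alpha)$. The spectral distribution of $K$ tends to the Marchenko--Pastur law $\nu$, which has an atom of mass $1-\alpha$ at zero. We write $\nu(\varphi)=\int\varphi\,d\nu$.

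The first lemma says that functions of $K$ act as scalars between sparse vectors.

\begin{lemma}\label{lem:iso}
For each continuous $\varphi$ on $\{0\}\cup\cI$ and each $\beta>0$ there is $C$ such that, w.h.p., for all $x,y\in\mathbb R^N$,
\[
|x\cdot\varphi(K)y-\nu(\varphi)\,x\cdot y|\le\beta(\|x\|^2+\|y\|^2)+\frac CN(\|x\|_1^2+\|y\|_1^2).
\]
\end{lemma}

Applied to the indicators of $\cI$ and of $\{0\}$, it gives
\begin{equation}
\|Px\|^2\ge\frac\alpha2\|x\|^2-\frac CN\|x\|_1^2,\qquad
\|P_\perp x\|^2\ge\frac{1-\alpha}2\|x\|^2-\frac CN\|x\|_1^2 .
\label{eq:kashin}
\end{equation}

The second lemma says that a binary vector near the span is near a memory. Let $\dist(s)$ be the Hamming distance from $s$ to $\cM$.

\begin{lemma}\label{lem:span}
There is $C=C(\alpha)$ such that, w.h.p., $\dist(s)\le C\|P_\perp s\|^2$ for all $s\in\{\pm1\}^N$.
\end{lemma}

The third lemma controls Jacobians. The diagonal matrices in it may depend on $J$.

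\begin{lemma}\label{lem:free}
Fix $n$, $L$ and $\beta>0$. W.h.p., for all real diagonal $D_1,\dots,D_n$ of norm at most $L$, the matrices $M_k=(1-\gamma)I+\gamma JD_k$ satisfy
\begin{equation}
\frac1N\|M_n\cdots M_1\|_F^2\ge\prod_{k=1}^n\Big(\alpha\gamma^2\,\frac{\tr D_k^2}{N}\Big)-\beta ,
\label{eq:amp}
\end{equation}
and moreover
\begin{equation}
\frac1N\|D_1JD_1\|_F^2\ge\alpha\Big(\frac{\tr D_1^2}N\Big)^2-\beta .
\label{eq:block}
\end{equation}
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:matrix}.

\subsection{Boundedness}

\begin{lemma}\label{lem:ball}
There is $R=R(\alpha)\ge4$ such that, w.h.p., for every admissible $\sigma$, the ball $\cB=\{\|a\|\le R\sqrt N\}$ is forward invariant and every trajectory enters it.
\end{lemma}

\begin{proof}
We have $AJ=-\alpha I+K(I-\eta J)$ and $x\sigma(x)\ge|x|-1$. Squaring Eq.~(\ref{eq:lure}) and using Eq.~(\ref{eq:contract}), with $a=a^t$, we obtain
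\begin{align*}
\gamma^{-1}(\|a^{t+1}\|^2-\|a\|^2)
&\le-c\|Pa\|^2+C\sqrt N\|Pa\|-2\alpha\|a\|_1+CN\\
&\le-c(\sqrt N\|Pa\|+\|a\|_1)+CN\\
&\le-c\sqrt N\|a\|+CN .
\end{align*}
The last step uses Eq.~(\ref{eq:kashin}). Thus $\|a\|^2$ decreases by at least $\gamma N$ whenever $\|a\|\ge R_0\sqrt N$, for some $R_0(\alpha)$. Since one step increases $\|a\|$ by at most $4\sqrt N$, we can take $R=R_0+4$.
\end{proof}

The ball contains every fixed point. It also contains every state $\gamma Js^0$ with $s^0\in\{\pm1\}^N$, which is how a cue is presented in Ref.~\cite{KM}.

\subsection{Retrieval states}

For $\xi=\pm\xi^\mu$, let $\Pi_\xi$ be the $(p-1)\times N$ matrix with entries $\xi_i^{\mu'}\xi_i$, $\mu'\ne\mu$. These entries are independent signs. We use two special cases of the universality laws of Oymak and Tropp (Theorems I and II of Ref.~\cite{OT}, with twelve bounded moments). Each holds with probability $1-O(N^{-2})$ for a given $\xi$, and hence w.h.p.\ for all $\xi\in\cM$.
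\begin{itemize}
\item[(U1)] If $\alpha<1/2$, then $\ker\Pi_\xi$ contains a nonzero vector of a given orthogonal image of the orthant $[0,\infty)^N$.
\item[(U2)] Let $\Omega$ be a given closed subset of the unit sphere, and let $g$ be a standard Gaussian vector. If $\mathbb E\max_{x\in\Omega}g\cdot x\le(\sqrt\alpha-b)\sqrt N$ for a fixed $b>0$, then $\min_{x\in\Omega}\|\Pi_\xi x\|\ge b\sqrt N/2$.
\end{itemize}
Let $m(x)=N^{-1}\sum_ix_i$, and let $\cR x=2m(x)\mathbf 1-x$. The map $\cR$ is an orthogonal involution that preserves $m$.

\begin{lemma}\label{lem:exist}
Let $\alpha<1/2$ and $\kappa=\alpha(1-2\alpha)$. W.h.p., for each $\xi\in\cM$ there is a vector $a^\xi$ with $\xi_ia_i^\xi\ge\kappa$ for all $i$, which is a fixed point for every admissible $\sigma$ with $\theta<\kappa$.
\end{lemma}

\begin{proof}
By (U1) there is $x\ne0$ with $\Pi_\xi x=0$ and $\cR x\ge0$. Then $m(x)>0$, and we normalize to $m(x)=\alpha$, so that $x_i\le2\alpha$. The vector $v_i=\xi_ix_i$ satisfies $Kv=\alpha\xi$. Put $a^\xi=\alpha(\xi-v)$. Then $\xi_ia^\xi_i=\alpha(1-x_i)\ge\kappa$, so $f(a^\xi)=v$, and $Jv=a^\xi$.
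\end{proof}

The next estimate is the core of the argument. It bounds the total number of errors over any period in which the errors are sparse. The set of wrong neurons may change arbitrarily from step to step, and the state need not be close to $a^\xi$.

\begin{proposition}\label{prop:capture}
Let $\alpha<1/2$ and $\gamma\le(1-2\alpha)/6$. There are $\delta,\epsilon_0,C>0$, depending only on $\alpha$ and $\gamma$, such that the following holds w.h.p.\ for all $(\kappa/24,\epsilon_0)$-admissible $\sigma$, all $\xi\in\cM$ and all $n\ge1$. If a trajectory satisfies $\|\sigma^t-\xi\|_1\le\delta N$ for $0\le t<n$, then
\begin{equation}
\|a^n-a^\xi\|^2+\sum_{t=0}^{n-1}\|\sigma^t-\xi\|_1\le C\|a^0-a^\xi\|^2 .
\label{eq:capture}
\end{equation}
\end{proposition}

The proof is given in Appendices~\ref{app:capture} and~\ref{app:freq}. It also covers the values $(\alpha,\gamma)=(0.3,0.1)$ used in Ref.~\cite{KM}, so Theorems~\ref{thm:main} and~\ref{thm:stable} below hold for these values as well.

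\section{Results}
\label{sec:results}

\subsection{A nearly frozen network is near a memory}

\begin{theorem}\label{thm:cert}
There are $c,C>0$, depending only on $\alpha$, such that w.h.p.\ the following hold for all admissible $\sigma$, all trajectories in $\cB$, all $t\ge0$ and all $T\ge1$.

(a) The error is bounded by the loss of autocorrelation:
\begin{equation}
\frac1T\sum_{u=t}^{t+T-1}E^u\le C\Big[1-q_T^t+\frac1{(\gamma T)^2}\Big].
\label{eq:cert}
\end{equation}

(b) If $\alpha>1/2$, then $q_T^t\le1-c+(\gamma T)^{-2}$.
\end{theorem}

\begin{proof}
Let $\omega=1-q_T^t+(\gamma T)^{-2}$, and let bars denote averages over the window.

(a) Summing Eq.~(\ref{eq:int}) gives $\|P_\perp\bar\sigma\|\le2R\sqrt N/(\alpha\gamma T)$. For $s=\sign(\bar\sigma)$,
\[
\|s-\bar\sigma\|^2\le\|s-\bar\sigma\|_1=\sum_i(1-|\bar\sigma_i|)\le N(1-q_T^t).
\]
Hence $\|P_\perp s\|^2\le C\omega N$, and Lemma~\ref{lem:span} provides $\xi\in\cM$ with $\|s-\xi\|_1\le C\omega N$. Since $\xi_i(\sigma_i^u-\xi_i)\le0$ for all $u$,
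\begin{equation}
\frac1T\sum_{u=t}^{t+T-1}\|\sigma^u-\xi\|_1=\|\bar\sigma-\xi\|_1\le C\omega N .
\label{eq:one}
\end{equation}

(b) We show that $\omega$ cannot be smaller than a constant. Averaging Eq.~(\ref{eq:lure}) gives
\[
\frac{a^{t+T}-a^t}{\gamma T}=K(\bar\sigma-\bar a/\alpha)-\alpha\bar\sigma .
\]
Take $\xi$ from Eq.~(\ref{eq:one}), and put $v=\xi-\bar a/\alpha$ and $x_i=\xi_iv_i$. Then $\|Kv-\alpha\xi\|\le C\sqrt{\omega N}$. The coefficients of $Kv-\alpha\xi$ on $\xi$ and on the other patterns are $m(x)-\alpha$ and $\Pi_\xi x/N$, respectively. Since $X^\top X\succeq\lambda_-I$,
\begin{equation}
|m(x)-\alpha|\le C\sqrt\omega,\qquad\|\Pi_\xi x\|\le C\sqrt\omega\,N .
\label{eq:near}
\end{equation}
At time $u$, at most $\|\sigma^u-\xi\|_1$ indices have $\xi_ia_i^u<0$. The Cauchy--Schwarz inequality and Eq.~(\ref{eq:one}) therefore give $\sum_i\max(-\xi_i\bar a_i,0)\le C\sqrt\omega N$. For small $\omega$ we have
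\[
(\cR x)_i=2m(x)-1+\xi_i\bar a_i/\alpha\ge\alpha-\tfrac12+\xi_i\bar a_i/\alpha .
\]
So $\cR x$ has at most $C\sqrt\omega N$ negative coordinates. Also $\|x\|\ge m(x)\sqrt N\ge\sqrt N/2$.

Let $\Omega$ consist of the unit vectors $y$ for which $\cR y$ has at most $\beta N$ negative coordinates. By orthogonal invariance of $g$,
\[
\Big(\mathbb E\max_{y\in\Omega}g\cdot y\Big)^2\le\frac N2+\mathbb E\max_{|S|\le\beta N}\sum_{i\in S}g_i^2\le\Big(\frac12+\sqrt{3\beta}\Big)N .
\]
Fix $\beta>0$ with $1/2+\sqrt{3\beta}<\alpha$. For small $\omega$ we have $x/\|x\|\in\Omega$, so (U2) gives $\|\Pi_\xi x\|\ge cN$. This contradicts Eq.~(\ref{eq:near}) when $\omega$ is small.
\end{proof}

For the hard neuron, part (a) says that a positive fraction of the neurons changes sign in every sufficiently long window spent away from the memories. By part (b), for $1/2<\alpha<1$ this goes on forever from every initial state, although $J$ is symmetric.

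Part (a) tolerates imperfect tuning. If $f$ is changed by a function bounded by $\beta(1+|x|)$, then Eq.~(\ref{eq:int}) acquires a term of norm at most $C\gamma\beta\sqrt N$ in $\cB$. So Eq.~(\ref{eq:cert}) holds with $C\beta^2$ added, for as long as the trajectory stays in $\cB$.

\subsection{Absence of spurious states}

We can now prove the main result, in which approximate recall becomes exact.

\begin{theorem}\label{thm:main}
Let $\alpha<1/2$ and $\gamma\le\min\{\alpha/(1+\alpha),(1-2\alpha)/6\}$. There are $c,\epsilon_0>0$ and an integer $T$, depending only on $\alpha$ and $\gamma$, such that w.h.p.\ the following hold for every $(\kappa/24,\epsilon_0)$-admissible $\sigma$.

(a) Every trajectory, from any initial state in $\mathbb R^N$, either recalls a memory or has $q_T^t<1-c$ for infinitely many $t$.

(b) For every $\xi\in\cM$, the fixed point $a^\xi$ is Lyapunov stable, and every trajectory with $\|a^0-a^\xi\|\le c\sqrt N$ recalls $\xi$.
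\end{theorem}

\begin{proof}
We first note that $\sum_t\|\sigma^t-\xi\|_1<\infty$ implies recall of $\xi$. Indeed, $P_\perp a^t$ then converges by Eq.~(\ref{eq:int}), and $P(a^t-a^\xi)\to0$ by Eqs.~(\ref{eq:lure}) and~(\ref{eq:contract}).

(a) Suppose that $q_T^t\ge1-T^{-2}$ for all large $t$. By Lemma~\ref{lem:ball} we may assume that the trajectory lies in $\cB$. For each large $t$, Eq.~(\ref{eq:one}) gives a memory $\xi$ such that
\[
\|\sigma^u-\xi\|_1\le C(1+\gamma^{-2})N/T\qquad(t\le u<t+T).
\]
Choose $T\ge2$ so that the right-hand side is less than $\min(\delta,\lambda_-/2)N$, with $\delta$ from Proposition~\ref{prop:capture}. Distinct memories satisfy $\|\xi-\xi'\|_1=\|\xi-\xi'\|^2/2\ge\lambda_-N$. Since consecutive windows overlap, $\xi$ is the same for all large $t$. After a shift of the time origin, Proposition~\ref{prop:capture} applies for every $n$, and the errors are summable. This proves (a) for any $c\le T^{-2}$.

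(b) If $\sigma(a_i)\ne\xi_i$, then $|a_i-a_i^\xi|\ge\kappa/2$. Hence $\|\sigma^n-\xi\|_1\le8\kappa^{-2}\|a^n-a^\xi\|^2$. For small $c$, this inequality and Eq.~(\ref{eq:capture}) show by induction that the hypothesis of Proposition~\ref{prop:capture} holds for all $n$. Equation~(\ref{eq:capture}) then gives both stability and summability.
\end{proof}

For the hard neuron, part (a) gives the statement in the Introduction. In particular, every fixed point reads out a memory.

A smooth neuron also permits fixed points with many $|a_i|<\theta$, such as $a=0$. All such points are unstable in extensively many directions.

\begin{theorem}\label{thm:stable}
Let $\alpha$ and $\gamma$ be as in Theorem~\ref{thm:main}, and use the smooth neuron with a fixed $0<\theta\le\theta_0(\alpha,\gamma,\sigma_1)$. W.h.p., at every fixed point whose readout is not a memory, the Jacobian has at least $cN$ real eigenvalues larger than one. Consequently,
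\begin{equation}
\{\sign(a):\ a\text{ is a Lyapunov stable fixed point}\}=\{\pm\xi^1,\dots,\pm\xi^p\}.
\label{eq:exact}
\end{equation}
For $1/2<\alpha<1$ and $\gamma\le\alpha/(1+\alpha)$, the same instability holds at every fixed point.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(a), or by Theorem~\ref{thm:cert}(b) with $T\to\infty$, the fixed points in question satisfy $\|\sigma(a)\|^2\le(1-c)N$, with $c$ independent of $\theta$. The set $S=\{i:\sigma(a_i)^2\le1-c/2\}$ then has at least $cN/2$ elements. The matrix $D=\diag\sigma'(a)$ is nonnegative, and its entries on $S$ are at least $c_1/\theta$.

The principal submatrix $J_{SS}$ has trace zero and norm at most $4$. By Eq.~(\ref{eq:block}), $\|J_{SS}\|_F^2\ge c_2N$. Its positive eigenvalues therefore sum to at least $c_2N/8$, so at least $c_2N/64$ of them are at least $c_2/16$.

For $w>0$, let $G(w)=(wI+K/\alpha)^{-1}J$. This matrix is symmetric, and $\|wG(w)-J\|\le C/w$. For a large constant $w_0$, we thus have $y\cdot G(w_0)y\ge c_3\|y\|^2$ on a subspace of $\mathbb R^S$ of dimension at least $c_2N/64$. If $\theta<c_1c_3$, it follows that $D^{1/2}G(w_0)D^{1/2}$ has that many eigenvalues above one. The ordered eigenvalues of $D^{1/2}G(w)D^{1/2}$ are continuous in $w$ and tend to zero as $w\to\infty$. So each of these eigenvalues equals one at some $w>w_0$.

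Suppose that $D^{1/2}G(w)D^{1/2}y=y$, and put $v=G(w)D^{1/2}y$. Then $D^{1/2}v=y$ and $(wI+K/\alpha)v=JDv$. Hence the Jacobian $A+\gamma JD$ maps $v$ to $(1+\gamma w)v$. The map $y\mapsto v$ is injective, so multiplicities are preserved.

A fixed point of a $C^1$ map with an eigenvalue larger than one is not Lyapunov stable. Together with Theorem~\ref{thm:main}(b), this gives Eq.~(\ref{eq:exact}).
\end{proof}

\subsection{Chaos in failed retrieval}
\label{sec:chaos}

Persistent motion need not be chaotic. To measure sensitivity, let
\[
\chi_n^t=N^{-1/2}\|M^{t+n-1}\cdots M^t\|_F,\qquad M^u=(1-\gamma)I+\gamma J\diag f'(a^u).
\]
This is the root-mean-square amplification over $n$ steps of an infinitesimal isotropic perturbation. Its growth rate, with $N\to\infty$ taken before $n\to\infty$, is the Lyapunov exponent of mean-field theory~\cite{SCS}. The function $f$ below is piecewise linear with three slopes. At its countably many corners, $f'$ may be assigned any of the three.

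\begin{theorem}\label{thm:chaos}
Fix $\alpha\in(0,1)$, $\theta\in(0,1]$ and $\delta>0$, and let $\gamma\le\gamma_0(\alpha,\theta,\delta)$. For every $\epsilon\in(0,1/2]$ there are an odd Lipschitz $(\theta,\epsilon)$-admissible $\sigma$ and an integer $T$, both independent of $N$, with the following property. For each fixed positive multiple $n$ of $T$, w.h.p., for all trajectories in $\cB$ and all $t$,
\begin{equation}
E^u\ge\delta\ \text{ for }t\le u<t+n\qquad\Longrightarrow\qquad\chi_n^t\ge e^n .
\end{equation}
If $\alpha>1/2$, the conclusion holds without the condition on $E^u$.
\end{theorem}

\begin{proof}
Let $\sigma_0(x)=x/\theta$ on $[-\theta,\theta]$, and let $L>\max(2/\theta,2/\alpha)$. On $(0,\theta)$, let the graph of $\sigma$ zigzag with slopes $\pm L$ between the two curves $\sigma_0\pm\epsilon\min(\sigma_0,1-\sigma_0)$. Put $\sigma=1$ on $[\theta,\infty)$ and extend it as an odd function. Then $\sigma$ is admissible and Lipschitz. Moreover $|f'|\ge1/\alpha$ everywhere, and $|f'|\ge L/2$ on $(-\theta,\theta)$.

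Let $T=\lceil\tau/\gamma\rceil$, where $\tau=\tau(\alpha,\delta)\ge1$ is large, and divide the $n$ steps into windows of length $T$. By Theorem~\ref{thm:cert}, each window has $1-q_T\ge c_1(\alpha,\delta)$. So at least $c_1N$ neurons have $|\bar\sigma_i|<1$. Each of them either visits $(-\theta,\theta)$ during the window or moves by at least $2\theta$ in one step.

In $\cB$ we have $\|a^{u+1}-a^u\|\le C\gamma\sqrt N$. The number of neurons of the second kind is therefore at most $CT\gamma^2N/\theta^2$, which is below $c_1N/2$ if $\gamma_0$ is small. Hence, at some time in the window, at least $c_1N/(2T)$ neurons lie in $(-\theta,\theta)$. The window contributes to the product in Eq.~(\ref{eq:amp}) a factor of at least
\[
\Big(\frac{\gamma^2}\alpha\Big)^{T-1}\alpha\gamma^2\,\frac{c_1L^2}{8T}.
\]
Choose $L$ so that this exceeds $2e^{2T}$, and apply Lemma~\ref{lem:free} with $\beta=1$.
\end{proof}

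For $\alpha<1/2$, take $\theta\le\kappa/24$, then $\gamma$ small, and then $\epsilon\le\epsilon_0$. A single transfer function then satisfies both Theorems~\ref{thm:main} and~\ref{thm:chaos}. Its retrieval states $a^\xi$ have $\chi_n^t\le1$, while every trajectory with errors of at least $\delta$ amplifies perturbations exponentially.

The second case does occur. Let $a^0$ be standard Gaussian and independent of the patterns, so that $a^0\in\cB$ w.h.p. The overlap $\xi^\mu\cdot\sigma^t/N$ is an odd function of $a^0$ with Lipschitz constant at most $C^{t+1}/\sqrt N$. Gaussian concentration and a union bound give $E^t\ge1/2$ for all $t\le c\log N$, w.h.p.

\subsection{Relation to previous work}

The piecewise-linear neuron, and the idea that a suitable slope removes spurious equilibria, are due to Yoshizawa, Morita and Amari~\cite{YMA}. Their geometrical analysis of equilibria and local stability gave a capacity of about $0.398$. Error-free states without cross-talk, like those of Lemma~\ref{lem:exist}, were also predicted by Shiino and Fukai~\cite{SF} and by Brunel and Zecchina~\cite{BZ}. The latter obtained $0.41$ for bounded outputs aligned with the pattern, and checked stability numerically. What we add is control of all trajectories, including those that do not converge. The load $1/2$ in our theorems concerns stable retrieval states of Eq.~(\ref{eq:f}). It does not conflict with the value $0.36$ of Ref.~\cite{KM}, which concerns retrieval from binary cues with Morita's function.

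Several tools are adapted from other fields. Lemma~\ref{lem:span} is a quantitative form of Odlyzko's theorem that the span of random sign vectors typically contains no further sign vectors~\cite{Odlyzko}. Its proof uses the decomposition of Rudelson and Vershynin~\cite{RV} and a moment computation familiar from Ref.~\cite{FKN}. Proposition~\ref{prop:capture} uses a Popov-type multiplier from absolute stability theory~\cite{JL,ZF}, made applicable by Lemma~\ref{lem:iso}. An update like Eq.~(\ref{eq:int}) is also what keeps Douglas--Rachford search algorithms from stopping at non-solutions~\cite{Elser}. Finally, Eq.~(\ref{eq:amp}) is an inequality for Hebbian couplings analogous to the mean-field Lyapunov formula for asymmetric networks~\cite{MSS}.

\section{Summary and Discussion}
\label{sec:summary}

We have proved that a change of transfer function removes both the residual errors and the spurious stable states of a Hebbian network at extensive load. For every $\alpha<1/2$, each memory has a stable retrieval state, and a network whose binary state nearly settles must converge to an exact memory. Success can therefore be recognized from the activity alone. For $1/2<\alpha<1$ the network never settles on a binary state.

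The results have three limitations. First, exact recall is proved for the unbounded function~(\ref{eq:f}), whose slope is tuned to the load. Morita's bounded function is not covered. Second, we do not determine which binary cues lead to recall, a question suited to DMFT. Third, Theorem~\ref{thm:chaos} requires fine ripples in $f$ and takes $N\to\infty$ at fixed window length. For the hard and smooth neurons, we have not excluded periodic orbits that involve a positive fraction of the network. Whether the typical failed trajectory of a smooth neuron is chaotic remains open.

\appendix

\section{Derivation of Lemmas \ref{lem:iso}--\ref{lem:free}}
\label{app:matrix}

We use Talagrand's inequality~\cite{Talagrand} in the following form. Let $F$ be convex and $\Lambda$-Lipschitz in $\|\cdot\|_F$ on the convex set $\{\|X\|\le2\}$. It has a convex $\Lambda$-Lipschitz extension to all $N\times p$ matrices. If $F_*$ is a median of that extension, then
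\begin{equation}
\mathbb P(\cE,\ |F-F_*|>\beta)\le4\exp(-c\beta^2N/\Lambda^2).
\label{eq:tal}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:iso}}

First let $\varphi(\lambda)=1/(b^2-\lambda)$ with $b\ge3$, and let $x$ be a fixed unit vector. Then
\[
x\cdot\varphi(K)x=\frac1b\begin{pmatrix}x\\0\end{pmatrix}^{\!\top}
\begin{pmatrix}bI&-X\\-X^\top&bI\end{pmatrix}^{-1}\begin{pmatrix}x\\0\end{pmatrix}.
\]
Inversion is convex on positive definite matrices, so this is a convex, $C$-Lipschitz function of $X$ on $\{\|X\|\le2\}$.

The law of $K$ given $\cE$ is invariant under conjugation by signed permutations. Hence $\mathbb E[\varphi(K)\mid\cE]$ is a multiple of $I$, and the multiple tends to $\nu(\varphi)$. Write $B=\varphi(K)-\nu(\varphi)I$. By Eq.~(\ref{eq:tal}), for each $\beta>0$ and large $N$,
\[
\mathbb P(\cE,\ |x\cdot Bx|>\beta/4)\le Ce^{-cN},
\]
uniformly in $x$. The closed linear span of the functions $1/(b^2-\lambda)$ in $C[0,4]$ contains all polynomials, as one sees by expanding at $b=\infty$. The bound therefore holds for every continuous $\varphi$, with constants depending on $\varphi$ and $\beta$.

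Let $k=\lceil\rho N\rceil$. Take a $1/4$-net of the unit sphere on each set of $k$ coordinates. There are at most $\binom Nk9^k\le e^{cN/2}$ points in total if $\rho$ is small. So w.h.p.\ every $k\times k$ principal submatrix of $B$ has norm at most $\beta/2$.

Split an arbitrary $x$ as $x'+x''$, where $x'$ retains the $k$ entries of largest modulus. Then $\|x''\|^2\le\|x\|_1^2/k$, and
\[
|x\cdot Bx|\le\tfrac\beta2\|x\|^2+\|B\|(2\|x\|\|x''\|+\|x''\|^2)\le\beta\|x\|^2+C\|x\|_1^2/N .
\]
Polarization completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

Let $k=\dist(s)$, and let $\xi$ be a nearest memory. Applying Eq.~(\ref{eq:kashin}) to $s-\xi$ gives $\|P_\perp s\|^2\ge2(1-\alpha)k-4Ck^2/N$. This proves the lemma for $k\le\delta N$, where $\delta=\delta(\alpha)$ is small. It remains to find $\beta>0$ such that $\|P_\perp s\|\le\beta\sqrt N$ implies $k\le\delta N$.

Let $w_1,\dots,w_N\in\{\pm1\}^p$ be the rows of $\sqrt NX$. For $y\in\mathbb R^p$, define
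\[
Z(y)=\Big[\frac1N\sum_i(|w_i\cdot y|-1)^2\Big]^{1/2}.
\]
This function is $2$-Lipschitz on $\cE$. Suppose that $\|P_\perp s\|\le\beta\sqrt N$, and write $Ps=\sqrt NXy$. Then $Z(y)\le\beta$ and $\|y\|\le b:=\lambda_-^{-1/2}$. If $y$ is within $\rho=\sqrt\delta/2$ of a signed coordinate vector and $\beta\le\sqrt\delta$, then $k\le(\beta+2\rho)^2N/4\le\delta N$.

Let $\mathcal U$ be the set of $y$ with $\|y\|\le b$ at distance at least $\rho$ from all signed coordinate vectors. It suffices to show that w.h.p.\ $Z>\beta$ on $\mathcal U$.

\emph{Nearly sparse vectors.} Fix $y$ with $\|y\|\le b$ at distance at least $\rho/2$ from all signed coordinate vectors, and let $Y=(w_1\cdot y)^2-1$. Then
\[
\mathbb EY^2=(\|y\|^2-1)^2+2\Big(\|y\|^4-\sum_\mu y_\mu^4\Big)
\ge(\|y\|^2-1)^2+2\|y\|^2(\|y\|^2-\|y\|_\infty^2)\ge c .
\]
The last step follows by compactness in the two variables $(\|y\|,\|y\|_\infty)$: the expression vanishes only at $(1,1)$, and the distance condition keeps the pair away from that point. Khintchine's inequality gives $\mathbb EY^4\le C$. By the Paley--Zygmund inequality, $\big||w_1\cdot y|-1\big|\ge c$ with probability at least $c$. The rows are independent, so $\mathbb P(Z(y)\le z_0)\le e^{-c_0N}$ for constants $z_0,c_0>0$.

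Let $r=\min(z_0/8,\rho/4)$. For small $\tau>0$, the vectors of norm at most $b$ with at most $\tau N$ nonzero entries have an $r$-net of size at most $e^{c_0N/2}$. Suppose that $y\in\mathcal U$ is within $r$ of such a vector. Then it is within $2r$ of a net point, and the previous bound applies to that point. So w.h.p.\ $Z(y)\ge z_0-4r\ge z_0/2$ for all these $y$.

\emph{The remaining vectors.} For any other $y\in\mathcal U$, remove its $\lfloor\tau N\rfloor$ entries of largest modulus. The rest has norm at least $r$ and entries of modulus at most $b/\sqrt{\tau N}$. Condition on the signs that multiply the removed entries and apply the Berry--Esseen theorem. For fixed $h>0$ and large $N$, uniformly in $y$,
\[
\mathbb P\big(\big||w_1\cdot y|-1\big|\le h\big)\le2h/r .
\]
Take a $\beta$-net inside this set of vectors, of size at most $(3b/\beta)^{\alpha N}$. If $Z(y)\le\beta$, then some net point $y'$ has $Z(y')\le3\beta$. At least $(1+\alpha)N/2$ rows then satisfy $\big||w_i\cdot y'|-1\big|\le h$, where $h=3\beta\sqrt{2/(1-\alpha)}$. The probability that this happens for some net point is at most
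\[
(3b/\beta)^{\alpha N}\,2^N\,(2h/r)^{(1+\alpha)N/2}.
\]
Since $(1+\alpha)/2>\alpha$, this tends to zero for a sufficiently small $\beta<z_0/2$. \qed

\subsection{Proof of Lemma~\ref{lem:free}}

\emph{Deterministic matrices.} First let the $D_k$ be deterministic. Passing to a subsequence, assume that the joint empirical law of their entries converges to a law $\pi$. Then $K$ is asymptotically free from the $D_k$, in probability. This standard fact follows from Theorem 5.4.5 of Ref.~\cite{AGZ}, applied to a Wigner matrix that has $X$ as a block.

The limit has the following realization~\cite{VDN}. Let $\mathcal H=L^2(\pi)$ and $\mathcal F=\bigoplus_{j\ge1}\mathcal H^{\otimes j}$, with state vector $1\in\mathcal H$. Let $D_k$ multiply the first tensor factor by the $k$th coordinate function $x_k$, and let $\ell v=1\otimes v$. The shift $\ell$ is $*$-free from the $D_k$, and $(\ell+\sqrt\alpha)(\ell^*+\sqrt\alpha)$ has law $\nu$. So $J$ is represented by
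\[
\sqrt\alpha\,(\ell+\ell^*)+\ell\ell^* .
\]
For any polynomial $Y$ in $J$ and the $D_k$, the limit of $N^{-1}\|Y\|_F^2$ is $\|Y1\|_{\mathcal F}^2$.

Only the term $\sqrt\alpha\,\ell$ raises the tensor degree. The component of $M_n\cdots M_11$ in $\mathcal H^{\otimes(n+1)}$ is therefore
\[
(\gamma\sqrt\alpha)^n\,1\otimes x_n\otimes\cdots\otimes x_1 ,
\]
whose squared norm is $\prod_k\alpha\gamma^2\pi(x_k^2)$. Likewise, $D_1JD_11$ has the component $\sqrt\alpha\,x_1\otimes x_1$. This proves both inequalities, with $\beta/3$ in place of $\beta$, for every deterministic sequence.

\emph{Uniformity.} Let $F(X)$ be the left-hand side of either inequality. It is the normalized trace of a fixed polynomial in $X$, $X^\top$ and the $D_k$. Such traces concentrate at speed $N^2$ (compare Ref.~\cite{MS}), as we now check. On $\{\|X\|\le2\}$, the gradient of $F$ is bounded by $C/\sqrt N$ and its Hessian by $C/N$, with respect to $\|\cdot\|_F$. Thus $F+C\|X\|_F^2/N$ is convex and $C'/\sqrt N$-Lipschitz there. The added term is constant for our $X$, since $\|X\|_F^2=p$.

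By Eq.~(\ref{eq:tal}), a deviation of $\beta/3$ from the median has probability at most $4e^{-cN^2}$ on $\cE$. The first part bounds the medians from below, uniformly in the $D_k$. Both sides of each inequality are Lipschitz in the $D_k$ in operator norm. A union bound over a net of $e^{CN}$ tuples finishes the proof. \qed

\section{Derivation of Eq.~(\ref{eq:capture})}
\label{app:capture}

Constants here depend only on $\alpha$ and $\gamma$. Put
\[
e^t=a^t-a^\xi,\qquad d^t=\sigma^t-\xi,\qquad\Sigma=\sum_{t<n}\|d^t\|_1 .
\]
Since $|d_i^t|\le2$, we have $\sum_{t<n}\|d^t\|^2\le2\Sigma$. Let $\Delta^t=e^t-e^{t-1}$ for $t\ge1$, and $\Delta^0=0$.

Equation~(\ref{eq:lure}) gives $e^{t+1}=Ae^t+\gamma Jd^t$, so
\begin{equation}
e^t=A^te^0+\sum_{j=1}^th_j(K)d^{t-j},\qquad h_j(\lambda)=\gamma(\lambda-\alpha)(1-\eta\lambda)^{j-1}.
\label{eq:duhamel}
\end{equation}
Set $h_0=0$. By Eq.~(\ref{eq:contract}), $h_j$ decays exponentially in $j$, uniformly on $\cI$. The difference $h_j-h_{j-1}$ does so on $\{0\}\cup\cI$. Young's convolution inequality gives
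\begin{equation}
\|Pe^n\|^2+\sum_{t<n}\|\Delta^t\|^2\le C(\|e^0\|^2+\Sigma).
\label{eq:young}
\end{equation}
We estimate from both sides the quantity
\[
W=\sum_{t<n}d^t\cdot(e^t+\eta^{-1}\Delta^t).
\]

\emph{Lower bound.} If $d_i^t\ne0$, then $\xi_id_i^t<0$ and $\xi_ia_i^t\le\kappa/24$, so $\xi_ie_i^t\le-23\kappa/24$. Hence
\[
d^t\cdot e^t\ge\tfrac{23}{24}\kappa\|d^t\|_1 .
\]
With $\sigma_0$ from Eq.~(\ref{eq:adm}), define
\[
V(a)=\sum_i\int_{a_i^\xi}^{a_i}(\sigma_0(x)-\xi_i)\,dx .
\]
This function is convex and nonnegative, and $\tilde d^t=\sigma_0(a^t)-\xi$ is a subgradient at $a^t$. Therefore
\[
\sum_{t<n}\tilde d^t\cdot\Delta^t\ge V(a^{n-1})-V(a^0)\ge-\tilde d^0\cdot e^0\ge-C\|e^0\|^2 ,
\]
where we used $|\tilde d_i^0|\le4|e_i^0|/\kappa$. Equation~(\ref{eq:adm}) also gives $|d_i^t-\tilde d_i^t|\le\epsilon_0|\tilde d_i^t|\le2\epsilon_0|d_i^t|$. Using the Cauchy--Schwarz inequality and Eq.~(\ref{eq:young}), we obtain
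\begin{equation}
W\ge\big(\tfrac{23}{24}\kappa-C\epsilon_0\big)\Sigma-C\|e^0\|^2 .
\label{eq:lower}
\end{equation}

\emph{Upper bound.} The component outside the span satisfies the exact identity
\[
d^t\cdot P_\perp e^t=\frac{\|P_\perp e^t\|^2-\|P_\perp e^{t+1}\|^2}{2\gamma\alpha}+\frac{\gamma\alpha}2\|P_\perp d^t\|^2 .
\]
For $Pe^t$ and $\Delta^t$ we use Eq.~(\ref{eq:duhamel}), in which the contribution of $e^0$ to both decays exponentially. Define
\[
g_0=\frac{\gamma\alpha}2\,1_{\{0\}},\qquad g_j=h_j1_{\cI}+\eta^{-1}(h_j-h_{j-1})\quad(j\ge1).
\]
Then
\begin{equation}
W\le-\frac{\|P_\perp e^n\|^2}{2\gamma\alpha}+C\|e^0\|^2+C\|e^0\|\sqrt\Sigma+\sum_{t<n}\sum_{j=0}^td^t\cdot g_j(K)d^{t-j}.
\label{eq:upper}
\end{equation}

We replace each matrix $g_j(K)$ by the number $\nu(g_j)$. The terms with $j>j_0$ change by at most $Ce^{-cj_0}\Sigma$ in total. To the finitely many functions $g_j$ with $j\le j_0$ we apply Lemma~\ref{lem:iso}. Since $\|d^t\|_1\le\delta N$, these terms change by at most $(j_0+1)(4\beta+C_{j_0,\beta}\delta)\Sigma$. Choosing $j_0$, $\beta$ and $\delta$ in this order makes the total change at most $\kappa\Sigma/200$.

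Extend $d^t$ by zero outside $0\le t<n$. By Parseval's identity, the resulting scalar convolution form is at most $\max_{|z|=1}\Phi(z)\sum_{t<n}\|d^t\|^2$, where
\[
\Phi(z)=\RE\sum_{j\ge0}\nu(g_j)z^{-j}.
\]
We show in Appendix~\ref{app:freq} that
\begin{equation}
\Phi(z)\le\tfrac{11}4\alpha\gamma\qquad(|z|=1).
\label{eq:freq}
\end{equation}
Since $\alpha\gamma\le\kappa/6$, the scalar form is at most $\frac{22}{24}\kappa\Sigma$.

Finally, take $\epsilon_0$ so that $C\epsilon_0\le\kappa/200$ in Eq.~(\ref{eq:lower}), and use $C\|e^0\|\sqrt\Sigma\le\kappa\Sigma/200+C'\|e^0\|^2$. Comparing Eqs.~(\ref{eq:lower}) and~(\ref{eq:upper}) yields
\[
\Big(\frac1{24}-\frac3{200}\Big)\kappa\Sigma+\frac{\|P_\perp e^n\|^2}{2\gamma\alpha}\le C\|e^0\|^2 .
\]
Together with Eq.~(\ref{eq:young}), this proves Eq.~(\ref{eq:capture}). \qed

\section{Derivation of Eq.~(\ref{eq:freq})}
\label{app:freq}

In this appendix a bar denotes complex conjugation. By continuity we may assume $z\ne1$. Put $\zeta=(z-1)/\eta$. On the unit circle,
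\begin{equation}
\eta^{-1}(1-z^{-1})=-\bar\zeta=\zeta+\eta|\zeta|^2,\qquad\RE\frac1\zeta=-\frac\eta2 .
\label{eq:circle}
\end{equation}
We sum the geometric series in $\Phi$ and use $g_0(0)=\RE(-\alpha^2/\zeta)$. This gives
\[
\Phi=\RE\big[(1+\zeta+\eta|\zeta|^2)H\big],\qquad H=\alpha\int\frac{\lambda-\alpha}{\lambda+\zeta}\,\nu(d\lambda).
\]
Since $|\zeta+1/\eta|=1/\eta\ge1+\alpha$, we have $|\zeta+1+\alpha|\ge1+\alpha$. In particular, $-\zeta$ is outside the support of $\nu$.

The measure $\lambda\,\nu(d\lambda)/\alpha$ is the semicircle law with mean $1+\alpha$ and variance $\alpha$. Its transform $u=\alpha^{-1}\int\lambda(\lambda+\zeta)^{-1}\nu(d\lambda)$ therefore satisfies $0<|u|<\alpha^{-1/2}$ and
\[
\zeta+1+\alpha=\frac1u+\alpha u,\qquad\text{that is,}\qquad\zeta=\frac{(1-u)(1-\alpha u)}u .
\]
If $|u|>1$, then $|1/u+\alpha u|\le1/|u|+\alpha|u|<1+\alpha$, which is impossible. So $|u|\le1$. Also $\int(\lambda+\zeta)^{-1}d\nu=(1-\alpha u)/\zeta=u/(1-u)$, and hence
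\[
H=-\frac{\alpha^2u^2}{1-u}.
\]

Write $\rho=|u|^2$, $x=\RE u$ and $v=|1-\alpha u|^2$. Direct substitution gives
\[
(1+\zeta)H=\alpha^3u^2-\frac{\alpha^2u}{1-u},\qquad
|\zeta|^2\RE H=\alpha^2v\Big(1+x-\frac{2x^2}\rho\Big).
\]
The second identity in Eq.~(\ref{eq:circle}), multiplied by $v$, reads $\RE[(u-\alpha\rho)/(1-u)]=-\eta v/2$. Equivalently,
\[
\RE\frac u{1-u}=\frac{\alpha\rho-\eta v/2}{1-\alpha\rho}.
\]
Combining these formulas, we obtain
\begin{equation}
\Phi=\alpha^3\Big[\RE u^2-\frac\rho{1-\alpha\rho}\Big]
+\alpha\gamma\,v\Big[1+\frac1{2(1-\alpha\rho)}+x-\frac{2x^2}\rho\Big].
\end{equation}

The first bracket is negative, because $\RE u^2\le\rho$. Put $b_1=1+\alpha^2$ and $b_2=1+1/[2(1-\alpha)]$. Then $v\le b_1-2\alpha x$, and the second bracket is at most $b_2+x-2x^2$. If that bracket is not positive, then $\Phi\le0$. Otherwise we apply $1+y\le e^y$ to both factors and maximize over $x$:
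\begin{equation}
\frac\Phi{\alpha\gamma}\le b_1b_2\exp\Big[-\frac{2\alpha x}{b_1}+\frac{x-2x^2}{b_2}\Big]
\le b_1b_2\exp\frac{(1-2\alpha b_2/b_1)^2}{8b_2}.
\label{eq:last}
\end{equation}
For $\alpha\le1/2$ we have $1\le b_1\le5/4$ and $3/2\le b_2\le2$. The right-hand side is then at most $\frac52e^{1/12}<\frac{11}4$. \qed

At $\alpha=0.3$, the right-hand side of Eq.~(\ref{eq:last}) is less than $1.87$. With $\gamma=0.1$ this gives $2\Phi\le0.935\kappa<(\frac{23}{24}-\frac3{200})\kappa$. The argument of Appendix~\ref{app:capture} therefore applies to these values too.

\end{document}
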